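\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{algorithmic,algorithm}

\newtheorem{MyThe}{Theorem}
\newtheorem{MyCor}{Corollary}
\newtheorem{MyLem}{Lemma}

\begin{document}

\title{The Design Effect of the Stochastic Stratified Average Gradient Method: Visiting Order and Its Sharp Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SSAG (Stochastic Stratified Average Gradient) keeps one mini-batch gradient per class and renews one of them at each iteration. We ask in which order the classes should be renewed, and how close the best order comes to Neyman allocation, the optimum of classical stratified sampling. We first compute the error floor of SSAG to first order in the step size. It is proportional to a weighted sum of the squared gaps between visits to the same class. With $C$ classes, independent draws can lose a factor $2-1/C$ against Neyman allocation even with the best probabilities. We then prove that for every $C\ge2$ the worst-case loss of the best order is exactly
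$$K=\frac{19}{(1+\sqrt{10})^2}=1.0967\ldots$$
The same theorem gives the exact worst-case gap of the square-root lower bound for single-channel broadcast scheduling, where the best guarantee known to us was $9/8$.

\medskip\noindent\textbf{Key words}: Stochastic Average Gradient, Stratified Sampling, Design Effect, Neyman Allocation, Periodic Scheduling
\end{abstract}

\section{Introduction}\label{sec:1}

Stratified sampling removes the variance between classes from a gradient estimate, but every estimate needs a sample from every class. The SSAG algorithm of Chen et al.\ \cite{Chen} avoids this cost by borrowing the gradient table of SAG \cite{Roux}. It samples one class per iteration and reuses the latest gradient of each of the others.

Chen et al.\ motivate SSAG by the small design effect of stratified sampling. Reuse, however, has a design effect of its own. A batch that stays in the table for $T$ iterations is applied $T$ times, so its variance is counted $T^2$ times. This leads to a question which seems not to have been asked: \emph{how much of the efficiency of ideal stratified sampling can be kept when only one class is renewed per iteration?}

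The ideal is Neyman allocation \cite{Neyman}, which samples each class in proportion to its size times its standard deviation. To match it, SSAG would have to visit every class at its Neyman frequency and at equal intervals. In general this is impossible, because the intervals must be integers and different classes compete for the same iteration. We determine exactly how much these obstructions can cost. Our contributions are the following.
\begin{itemize}
\item The error floor of SSAG is shown to be $hV/4+o(h)$, where $h$ is the step size and $V$ is an explicit function of the visiting order (Theorem~\ref{th:1}).
\item For any number of classes, the infimum of $V$ over periodic orders is at most $K=19/(1+\sqrt{10})^2$ times the Neyman value. No smaller constant is valid, even for random orders (Theorem~\ref{th:2}). This is the main result.
\item Minimizing $V$ is equivalent to the broadcast problem of Ammar and Wong \cite{AW}. On one channel, Theorem~\ref{th:2} replaces the factor $9/8$ of Bar-Noy et al.\ \cite{BBNS} by the optimal factor relative to the square-root bound.
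\end{itemize}

Section~\ref{sec:2} defines the algorithm and its design effect, and Section~\ref{sec:3} reviews earlier work. The two theorems are stated in Sections~\ref{sec:4} and~\ref{sec:5}. Section~\ref{sec:6} compares common orders, Section~\ref{sec:7} discusses the scope of the results, and Section~\ref{sec:8} concludes. Both theorems are proved in the Appendix.

\section{SSAG algorithm with a general visiting order}\label{sec:2}

Let $N$ training examples be divided into $C$ classes of sizes $N_1,\dots,N_C$. Let $J_j$ be the mean loss on class $j$ and $\omega_j=N_j/N$. The objective is
$$J(W)=\sum_{j=1}^C\omega_jJ_j(W),$$
with minimizer $W^*$ and minimum $J^*$. A \emph{visiting order} is a sequence of classes $j_0,j_1,\dots$. It may be random, but it is chosen without looking at the batches: given the whole order, the batches are independent and uniform within their classes. The algorithm of \cite{Chen} is Algorithm~\ref{alg} with $\omega_j=1/C$ and independent uniform $j_k$.

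\begin{algorithm}
\caption{SSAG with visiting order $(j_k)$, step size $h$ and batch size $n$}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $W^0$ and set $G_j^{-1}=0$ for $j=1,\dots,C$
\FOR{$k=0,1,\dots$}
\STATE Draw $n$ distinct examples from class $j_k$; let $g_k$ be their mean gradient at $W^k$
\STATE $G_{j_k}^k=g_k$, and $G_j^k=G_j^{k-1}$ for $j\ne j_k$
\STATE $W^{k+1}=W^k-h\sum_j\omega_jG_j^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $s_j^2$ be the mean squared error of a batch gradient from class $j$ at $W^*$. In the notation of \cite{Chen}, $s_j^2=(1-n/N_j)\sigma_j^2(W^*)/n$. We assume $s_j>0$ and put
$$w_j=\omega_js_j,\qquad \Lambda=\sum_jw_j .$$
Let $T_i=\min\{d\ge1:j_{i+d}=j_i\}$ be the number of iterations for which batch $i$ stays in the table. The \emph{variance} of the order is
\begin{equation}\label{eq:V}
V=\limsup_{k\to\infty}\frac1k\sum_{i<k}E\big[w_{j_i}^2T_i^2\big].
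\end{equation}

For comparison, suppose that $\nabla J(W^*)$ is estimated by ordinary stratified sampling from $k$ batches, a fraction $f_j$ of them from class $j$. The variance of the estimate is $k^{-1}\sum_jw_j^2/f_j$. Its minimum is $\Lambda^2/k$, attained at the Neyman frequencies $f_j=w_j/\Lambda$. We therefore call $V/\Lambda^2$ the \emph{design effect} of the order, relative to Neyman allocation.

\section{Related Work}\label{sec:3}

\subsection{Stratified SGD}
Zhao and Zhang \cite{ZZ} apply stratified sampling with a Neyman-type allocation inside each mini-batch of SGD. Every class is sampled at every iteration, so no gradient is reused and no question of order arises.

\subsection{Tables of noisy gradients}
Hofmann et al.\ \cite{Hofmann} share gradient memory between similar examples. Bietti and Mairal \cite{BM} and Zheng and Kwok \cite{ZK} treat finite sums of expectations and give methods whose error depends on the variance within the components. Gu et al.\ \cite{Gu} analyze a SAG-type table in federated learning, and the mean age of the entries appears in their bounds. These are upper bounds, and they do not identify a best order. Our proof of Theorem~\ref{th:1} uses an auxiliary sequence in the manner of perturbed iterate analysis \cite{Mania}.

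\subsection{Broadcast scheduling}
Suppose that a server sends one of $C$ messages per time slot, and that message $j$ is requested at a rate proportional to $w_j^2$. Under a periodic schedule, the mean time until the requested message starts is proportional to $V$. In this setting $V\ge\Lambda^2$ is the square-root bound of Ammar and Wong \cite{AW}, and independent draws are known to come within a factor 2 of it. The same problem appears in machine maintenance \cite{AGH} and in the study of age of information \cite{GAU}.

Bar-Noy, Bhatia, Naor and Schieber \cite{BBNS} obtained the factor $9/8$ from the golden ratio sequence of Itai and Rosberg \cite{IR}. They also treat several channels, which we do not. Conventions that count transmission time add the same positive constant to the cost and to the bound, so our upper bound holds under them too.

Kenyon, Schabanel and Young \cite{KSY} gave an approximation scheme for the best schedule of a given instance. They also showed that the square-root bound is nearly tight when the messages form large groups of equal weight. Neither result determines its worst-case gap. Our Lemma~\ref{lem:ins} refines their device of inserting slots periodically from a random offset.

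Optimal schedules for two items are known \cite{AGH,BS}, and our extremal example can be read off from them. What is new in Theorem~\ref{th:2} is that no instance with more classes is worse.

\section{General result on the error floor of SSAG}\label{sec:4}

We use three assumptions.
\begin{itemize}
\item[A1)] The loss of each example has an $L$-Lipschitz gradient.
\item[A2)] $J$ is $\mu$-strongly convex, and $\nabla J$ is differentiable at $W^*$.
\item[A3)] There is an integer $\tau$ such that, for all $j$ and $k$, given $j_0,\dots,j_{k-1}$, class $j$ occurs among $j_k,\dots,j_{k+\tau-1}$ with probability at least $1/2$.
\end{itemize}
Orders satisfying A3) are called \emph{admissible}. They include independent draws with fixed positive probabilities, random reshuffling, and all periodic orders that contain every class.

\begin{MyThe}[Error floor]\label{th:1}
Under A1)--A3) there are $h_0,c>0$, depending only on the data, $n$, $W^0$ and $\tau$, such that for $h\le h_0$ and all $k$,
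$$E\|W^k-W^*\|^2\le c(1-\mu h)^k+ch .$$
Moreover, as $h\to0$,
\begin{equation}\label{eq:floor}
\limsup_{k\to\infty}\frac1k\sum_{i<k}E\big[J(W^i)-J^*\big]=\frac h4\,V+o(h).
\end{equation}
\end{MyThe}

The variance between classes is absent from \eqref{eq:floor}, as SSAG intends. The variance within classes remains. In particular, the convergence to zero stated in \cite[Theorem~2]{Chen} cannot hold when $s_j>0$, at any constant step size. Indeed, if $W^k\to W^*$ in mean square, the fresh batch alone would give $E\|W^{k+1}-W^*\|^2\ge h^2\min_jw_j^2-o(1)$. We use no result of \cite{Chen}.

\section{Design Effect Analysis of SSAG}\label{sec:5}

\subsection{The sharp bound}
Let $\Phi(w)$ be the infimum of $V$ over periodic orders that contain every class.

\begin{MyThe}[Sharp design effect]\label{th:2}
Let $K=19/(1+\sqrt{10})^2$.
\begin{itemize}
\item[(a)] For every $C$ and all positive weights, $\Phi(w)\le K\Lambda^2$.
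\item[(b)] Every admissible order has $V\ge\Lambda^2$. If $w_1=\sqrt{10}\,w_2$, every admissible order has $V\ge K(w_1+w_2)^2$.
\end{itemize}
Consequently, for each $C\ge2$,
$$\sup_{w}\ \inf_{\text{admissible orders}}\ \frac{V}{\Lambda^2}=K .$$
\end{MyThe}

\begin{MyCor}
Under A1) and A2), for each $\varepsilon>0$ there is a periodic order whose error floor is at most $(K+\varepsilon)h\Lambda^2/4$ for all small $h$. There is a least squares problem on which every admissible order has error floor at least $Kh\Lambda^2/4-o(h)$.
\end{MyCor}
\begin{proof}
Combine the two theorems. For the second claim take $n=1$ and losses $\frac12(W-y)^2$ on the real line, with $y=\pm\sqrt{10}$ in one class and $y=\pm1$ in the other.
\end{proof}

\subsection{Construction of the order}
The order in part (a) is built recursively. If the heaviest class holds at most $63\%$ of $\Lambda$, we spread its visits evenly and fill the remaining iterations with an order for the other classes.

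The difficult case is that of a dominant class. Two light classes visited in succession then leave the dominant gradient in the table for too long. So we follow every visit to a light class by a visit to the dominant one, and insert these pairs one class at a time, lightest first. Each insertion disturbs the gaps of the classes already placed. The core of the proof is that the total disturbance never makes an instance worse than the worst instance with a single light class.

\section{Comparison of visiting orders}\label{sec:6}

Table~\ref{tab} lists exact values of $V$, with $S=\sum_jw_j^2$. For independent draws with probabilities $f_j$ the gaps are geometric, so $V=2\sum_jw_j^2/f_j-S$, which is least at the Neyman frequencies. Under reshuffling the gaps have mean $C$ and variance $(C^2-1)/6$. The worst cases follow because $S/\Lambda^2$ ranges over $[1/C,1)$.

\begin{table}[htbp]
\centering
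\caption{Variance and worst-case design effect of five orders}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Order & $V$ & $\sup_wV/\Lambda^2$ & at $C=10$\\
\hline
Independent, uniform \cite{Chen} & $(2C-1)S$ & $2C-1$ & 19\\
Random reshuffling & $\frac{7C^2-1}{6C}S$ & $\frac{7C^2-1}{6C}$ & 11.65\\
Round robin & $CS$ & $C$ & 10\\
Independent, Neyman & $2\Lambda^2-S$ & $2-1/C$ & 1.9\\
Best periodic & $\Phi(w)$ & $K$ & $1.0967\ldots$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{th:1} with one class covers SGD. Take equal class sizes and $n=1$, and split the gradient variance at $W^*$ into its within-class and between-class parts $\sigma_w^2$ and $\sigma_b^2$. Then SGD has $V=\sigma_w^2+\sigma_b^2$, and SSAG with independent uniform draws has $V=(2-1/C)\sigma_w^2$. So, to first order in $h$, the original SSAG has the lower floor exactly when $\sigma_b^2>(1-1/C)\sigma_w^2$.

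\section{Further Discussion}\label{sec:7}

The construction uses the weights $w_j$, which in practice must be estimated. If each estimate is correct within a factor $1+\delta$, then $V$ and $\Lambda^2$ each change by a factor of at most $(1+\delta)^2$. The guarantee becomes $K(1+\delta)^4$.

The constant $K$ is the price of renewing one class per iteration while keeping the weights $\omega_j$ fixed. It is not a lower bound for methods that reweight the table, or that choose the next class from the observed gradients. Also, Theorem~\ref{th:1} concerns small steps, and $h_0$ depends on the order. We make no claim about which order tolerates the largest step.

\section{Conclusion}\label{sec:8}

To first order, the error floor of SSAG is determined by the variances within classes and the squared gaps between visits. Independent draws can nearly double it relative to Neyman allocation, even at the best probabilities. A suitable periodic order loses less than $9.68\%$ for any number of classes, and the exact worst case already occurs with two.

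\section*{Appendix}

\subsection*{A Proof of Theorem \ref{th:1}}

\subsubsection*{A.1 Preliminary notations}
Translate so that $W^*=0$, and assume $h\le1/L$. We write $|\cdot|$ for the Euclidean norm, $\|Z\|_4=(E|Z|^4)^{1/4}$, and $M_k=1+\max_{i\le k}\|W^i\|_4$. Constants $c$ may change from line to line but do not depend on $h$ or $k$.
\begin{itemize}
\item $\mathcal F_k$ is generated by the classes and batches of iterations $0,\dots,k-1$.
\item $\ell_j(k)$ is the last visit to $j$ at or before $k$, or $0$ if there is none.
\item $Q_j^k=\min\{d\ge0:j_{k+d}=j\}$ is the waiting time for class $j$.
\item $e_j^k=G_j^k-\nabla J_j(W^{\ell_j(k)})$ is the stored error. It starts at $e_j^{-1}=-\nabla J_j(W^0)$ and changes only when $j_k=j$. It then becomes $\epsilon_k=g_k-\nabla J_{j_k}(W^k)$.
\end{itemize}
By A3), $P(Q_j^k\ge d\mid\mathcal F_k)\le2\cdot2^{-d/\tau}$. So the conditional moments of $Q_j^k$ are bounded. Also, with $\theta=2^{-1/(4\tau)}$, every $\mathcal F_{i+1}$-measurable $Z$ satisfies
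\begin{equation}\label{eq:tail}
\|Z\,1\{\ell_j(k)\le i\}\|_4\le c\,\theta^{k-i}\|Z\|_4\qquad(0\le i\le k).
\end{equation}
Finally, if $E[\eta\mid u]=0$, expanding the fourth power gives $E|u+\eta|^4\le E[|u|^4+8|u|^2|\eta|^2+3|\eta|^4]$. Hence
\begin{equation}\label{eq:L4}
\|u+\eta\|_4^2\le\|u\|_4^2+4\|\eta\|_4^2 .
\end{equation}

\subsubsection*{A.2 Outline of the proof}
We charge all future uses of a sampling error at the moment it is drawn. The resulting sequence is gradient descent with martingale noise and a bias of order $h$. We bound its fourth moment and then read off the floor from its second moment.

\subsubsection*{A.3 The main proof}
\begin{proof}
\textbf{Step 1: The auxiliary sequence.}
By A1), $|g_i|+|\epsilon_i|\le c(1+|W^i|)$. Summing \eqref{eq:tail} over the possible times $i$ of the last visit gives $\|G_j^k\|_4+\|e_j^k\|_4\le cM_k$. So $\|W^{k+1}-W^k\|_4\le chM_k$. Since
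$$|W^k-W^{\ell_j(k)}|\le\sum_{i<k}|W^{i+1}-W^i|\,1\{\ell_j(k)\le i\},$$
a second use of \eqref{eq:tail} gives $\|W^k-W^{\ell_j(k)}\|_4\le chM_k$. Define
$$z_k=W^k-h\sum_j\omega_jQ_j^ke_j^{k-1},\qquad\text{so that}\qquad\|z_k-W^k\|_4\le chM_k .$$
For $j\ne j_k$ we have $Q_j^{k+1}=Q_j^k-1$. For $j=j_k$ we have $Q_j^k=0$ and $Q_j^{k+1}=T_k-1$. Therefore
\begin{equation}\label{eq:z}
z_{k+1}=z_k-h\nabla J(z_k)+h\beta_k-h\eta_k,
\end{equation}
where
$$\beta_k=\nabla J(z_k)-\sum_j\omega_j\nabla J_j(W^{\ell_j(k)}),\qquad\eta_k=\omega_{j_k}T_k\epsilon_k .$$
The bounds above give $\|\beta_k\|_4\le chM_k$ and $\|\eta_k\|_4\le cM_k$. Given the whole order and the batches before iteration $k$, the vectors $z_k$ and $\beta_k$ are determined and $\eta_k$ has mean zero.

\textbf{Step 2: Stability.}
Smoothness and strong convexity give $|z-h\nabla J(z)|\le(1-\mu h)|z|$. By \eqref{eq:L4} and the convexity of the square,
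\begin{align*}
\|z_{k+1}\|_4^2&\le(1-\mu h)\|z_k\|_4^2+\frac h\mu\|\beta_k\|_4^2+4h^2\|\eta_k\|_4^2\\
&\le(1-\mu h)\|z_k\|_4^2+ch^2M_k^2 .
\end{align*}
Thus $\|z_k\|_4^2\le c(1-\mu h)^k+chM_k^2$, and so $M_k\le c+c\sqrt h\,M_k$. For small $h$ this bounds $M_k$ by a constant. Hence
$$\|z_k\|_4^2+\|W^k\|_4^2\le c(1-\mu h)^k+ch,$$
which proves the first claim.

\textbf{Step 3: The constant.}
Let $k$ be so large that $(1-\mu h)^k\le h$. Then $\|z_k\|_4$ and $\|W^k\|_4$ are $O(\sqrt h)$. The error $\epsilon_k$ differs from the error of the same batch at $W^*$ by at most $2L|W^k|$. So $E|\eta_k|^2=E[w_{j_k}^2T_k^2]+O(\sqrt h)$, and \eqref{eq:z} gives
\begin{equation}\label{eq:energy}
E|z_{k+1}|^2-E|z_k|^2=-2hE\big[\nabla J(z_k)^Tz_k\big]+h^2E[w_{j_k}^2T_k^2]+O(h^{5/2}).
\end{equation}
The function $\rho(z)=J(z)-J^*-\frac12\nabla J(z)^Tz$ satisfies $|\rho(z)|\le L|z|^2$, and it is $o(|z|^2)$ at $0$ by A2). So for each $\delta>0$ there is $c_\delta$ with $|\rho(z)|\le\delta|z|^2+c_\delta|z|^4$. It follows that $E|\rho(z_k)|=o(h)$, uniformly over these $k$. Also $E|J(W^k)-J(z_k)|=O(h^{3/2})$. The right side of \eqref{eq:energy} is therefore
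$$-4hE[J(W^k)-J^*]+h^2E[w_{j_k}^2T_k^2]+o(h^2).$$
Averaging over $k$ makes the left side vanish in the limit, and \eqref{eq:floor} follows.
\end{proof}

\subsection*{B Proof of Theorem \ref{th:2}}

\subsubsection*{B.1 Preliminary notations}
A \emph{word} is a periodic sequence indexed by the integers. For a symbol $j$ in it, let $f_j$ be its frequency and $\langle\cdot\rangle_j$ the average over its gaps $T$ in one period. Then $f_j\langle T\rangle_j=1$, and
$$V=\sum_jw_j^2A_j,\qquad A_j=f_j\langle T^2\rangle_j .$$
A random variable with values in $\{\lfloor x\rfloor,\lceil x\rceil\}$ and mean $x$ has variance
$$v(x)=(x-\lfloor x\rfloor)(\lceil x\rceil-x)\le\tfrac14 .$$

A \emph{separated word} consists of letters and blanks, with each letter followed by a blank. The blanks will be the visits to the dominant class. Given a positive rational \emph{target} $\pi_j$ for each letter, the \emph{excess} of the word is
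$$X=\sum_jf_j\big\langle(1-\pi_jT)^2\big\rangle_j=\sum_j\big(f_j-2\pi_j+\pi_j^2A_j\big).$$
With no letters, the all-blank word has $X=0$. This starts the inductions below. We write $q=\sum_j\pi_j$, and we will compare $X$ with
\begin{equation}\label{eq:D}
D(q)=\tfrac12\big[K(1+\sqrt2\,q)^2-1-4q\big]=Kq^2-(2-\sqrt2K)q+\tfrac{K-1}2 .
\end{equation}
To eight decimals, $K=1.09670925$ and $2-\sqrt2K=0.44901891$. The minimum of $D$ is positive and is attained at $q_0=0.20471\ldots$

Let $R(q)=D(q)-q^3/4$. On $[0,5/12]$ we have $R''\ge1.5$, and direct evaluation gives the following rounded values.
$$\begin{array}{c|cccc}
q&3/14&0.2215&0.226&0.23\\\hline
10^5R(q)&3.55&-1.29&0.61&5.44\\
R'(q)&-0.01344&0.00003&0.00839&0.01579
\end{array}$$
Taylor's formula at these four points yields
\begin{equation}\label{eq:R}
R(q)\ge\begin{cases}
0&\text{on }[0,3/14]\cup[0.226,5/12],\\
-1.4\cdot10^{-5}&\text{on }[3/14,0.226],\\
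(q-0.23)\big(0.015+0.75(q-0.23)\big)&\text{on }[0.23,5/12].
\end{cases}
\end{equation}

\subsubsection*{B.2 Important lemmas}

\begin{MyLem}[Insertion]\label{lem:ins}
Let letter $1$ have target $p$. Let $f\in(0,1/2)$ be rational and $\lambda=1-2f$. Suppose that a separated word on the other letters has frequencies $f_j'$ with sum $F'$, and has excess $X'$ for the targets $\pi_j/\lambda$. Then there is a separated word on all the letters with $f_1=f$, $f_j=\lambda f_j'$ for $j\neq1$, and
\begin{equation}\label{eq:ins}
X\le\frac{(f-p)^2}f+fp^2\big(v(1/f)+2F'\big)+\lambda X'+\sum_{j\ne1}\pi_j^2f_j .
\end{equation}
\end{MyLem}

\begin{proof}
Put $b=1/f-2>0$. Let $M$ be a common multiple of $b$ and the period of the given word. Let $U$ be uniform on $[0,M)$, and set $c_i=\lfloor ib+U\rfloor$ for $i\in\mathbb Z$. Let $I_i=1$ if position $c_i-1$ holds a letter, and $I_i=0$ otherwise. For each $i$, insert the pair (letter $1$, blank) just before the old position $c_i+I_i$. These positions are nondecreasing in $i$, and pairs with the same position are placed in succession. No letter is parted from its blank. So for every $U$ the result is a separated word with the stated frequencies.

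The $i$th gap of letter $1$ is $2+\Delta_i+I_{i+1}-I_i$, where $\Delta_i=c_{i+1}-c_i$ has mean $b$ and variance $v(b)=v(1/f)$. The residue of $c_i$ modulo $M$ is uniform and independent of the fractional part of $ib+U$. That fractional part determines both $\Delta_i$ and $\Delta_{i-1}$. Hence $EI_i=F'$, and $\Delta_i$ is independent of $I_i$ and also of $I_{i+1}$. The gap therefore has mean $1/f$ and variance
$$v(1/f)+E(I_{i+1}-I_i)^2\le v(1/f)+2F'.$$
This gives the first two terms of \eqref{eq:ins} in expectation.

Now let another letter $j$ occur consecutively at old positions $u$ and $u+T'$. Both are preceded by blanks, so pair $i$ lands between them exactly when $u+1\le ib+U<u+T'+1$. The number of such $i$ has mean $T'/b$ and variance at most $1/4$. The new gap $T$ thus has mean $T'(1+2/b)=T'/\lambda$ and variance at most $1$, so
$$E(1-\pi_jT)^2\le(1-\pi_jT'/\lambda)^2+\pi_j^2 .$$
Averaging over gaps and multiplying by $f_j=\lambda f_j'$ gives the last two terms. So \eqref{eq:ins} holds on average over $U$, and hence for some $U$.
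\end{proof}

From now on $q\le5/12$, $p$ is the largest target, and
$$r=q-p,\qquad\lambda=1-2p,\qquad t=r/\lambda\le q,\qquad m=\min(p,r).$$
If we take $f=p$ in Lemma~\ref{lem:ins}, the smaller instance has total target $t$. If its word satisfies $f_j'\le\gamma\pi_j/\lambda$ for all $j$, we obtain
\begin{equation}\label{eq:rec}
X\le p^3/4+2\gamma p^3t+\gamma rm^2+\lambda X' .
\end{equation}

\begin{MyLem}[Low density]\label{lem:cubic}
If $q\le3/14$, there is a separated word with $f_j=\pi_j$ for all $j$ and $X\le q^3/4$.
\end{MyLem}

\begin{proof}
We use induction on the number of letters. With $\gamma=1$ and $X'\le t^3/4$, \eqref{eq:rec} becomes
\begin{equation}\label{eq:B}
X\le B:=p^3/4+2p^3t+rm^2+rt^2/4 .
\end{equation}
Since $q^3=p^3+3pqr+r^3$ and $r^3=\lambda^2rt^2\ge(1-4p)rt^2$,
\begin{equation}\label{eq:H}
\frac{q^3}4-B\ge\frac{pr}4H(p,q),\qquad H(p,q):=3q-\frac{8p^2}\lambda-4t^2-\frac{4m^2}p .
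\end{equation}
We record two bounds on $H$, valid for all $q\le5/12$:
\begin{align}
H(p,q)&\ge H(q/2,q)+q-2p&&\text{if }p\le q/2\text{ and }t\le1/4,\label{eq:H1}\\
\lambda H(p,q)&\ge p(3-14q)+r(16p-1-4t_0)&&\text{if }p\ge q/2,\label{eq:H2}
\end{align}
where $t_0=q/(2-2q)$ is the value of $t$ at $p=q/2$. Both use the identity
$$t-t_0=\frac{(q/2-p)(1-2q)}{\lambda(1-q)} .$$
For \eqref{eq:H1}, it gives $0\le t-t_0\le q/2-p$, so $4t^2-4t_0^2\le q-2p$. Meanwhile $4m^2/p=4p$ is below its value at $q/2$ by $2(q-2p)$, and $8p^2/\lambda$ is increasing in $p$. For \eqref{eq:H2}, use $m^2/p\le r$ and $t\le t_0$, and expand.

It remains to show $H\ge0$ for $q\le3/14$. The ratio $H(sp,sq)/s$ decreases in $s$, so we may take $q=3/14$. For $p\ge q/2$, \eqref{eq:H2} applies, with $16p-1-4t_0\ge5/7-6/11>0$. For $p\le q/2$ the claim then follows from \eqref{eq:H1}.
\end{proof}

\begin{MyLem}[Sharp excess]\label{lem:sharp}
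If $q\le5/12$, there is a separated word with $f_j\le\frac98\pi_j$ for all $j$ and $X\le D(q)$.
\end{MyLem}

\begin{proof}
We again use induction on the number of letters. For $q\le3/14$, Lemma~\ref{lem:cubic} and \eqref{eq:R} suffice. Let $q>3/14$.

\medskip\noindent\textbf{Case 1: $t\ge0.21$.}
Apply the induction hypothesis and \eqref{eq:rec} with $\gamma=9/8$. As $rm^2\le\lambda tp^2$, we get $X\le p^2(p/4+9t/8)+\lambda D(t)$. Now $q=2p\cdot\frac12+\lambda t$ is a convex combination and $D$ is quadratic, so
$$D(q)=2pD(\tfrac12)+\lambda D(t)-2p\lambda K(\tfrac12-t)^2 .$$
It is therefore enough to show that
$$\psi(p,t):=2D(\tfrac12)-2K(1-2p)(\tfrac12-t)^2-p^2/4-9pt/8\ge0,$$
where $2D(\frac12)=0.19604\ldots$ From $(1-2p)(1-2t)=1-2q\ge1/6$ we get $p\le0.36$. The function $\psi$ is concave in each variable. At $(0,0.21)$, $(0,0.36)$, $(0.36,0.21)$ and $(0.36,0.36)$ it exceeds $0.011$, $0.15$, $0.026$ and $0.005$ respectively. This settles $t\le0.36$. If $0.36<t\le5/12$, then $p\le0.21$ and $\psi\ge0.196-0.043-0.012-0.099>0$.

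\medskip
In the remaining cases $t<0.21$. Lemma~\ref{lem:cubic} then applies to the smaller instance, so there is a word with $f_j=\pi_j$ that satisfies \eqref{eq:B}.

\medskip\noindent\textbf{Case 2: $p\le1/5$.}
Here $q=p+\lambda t<1/3$. By \eqref{eq:H} we must show $\Gamma+R(q)\ge0$, where $\Gamma=prH/4$. Since $t_0$ is convex in $q$, checking the endpoints shows $t_0\le q-0.075$ on $[3/14,1/3]$. For $q/2\le p\le1/5$, \eqref{eq:H2} then gives $\lambda H\ge P$, where
\begin{align*}
P&=p(3-14q)+(q-p)(16p-4q-0.7)\\
&=16(p-0.115)(0.2025-p)+(0.23-q)(4q+1.62-6p).
\end{align*}

Suppose $q\ge0.23$. Then $P\ge-2(q-0.23)$ and $\lambda\ge3/5$, so $H\ge-\frac{10}3(q-0.23)$. By \eqref{eq:H1} this also holds for $p\le q/2$. Hence $\Gamma\ge-\frac5{24}q^2(q-0.23)$. On $[0.23,1/3]$ we have $\frac5{24}q^2\le0.015+0.75(q-0.23)$, so \eqref{eq:R} gives the claim.

Suppose $q\le0.23$. The polynomial $P$ is concave in $p$, with endpoint values
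$$P|_{p=q/2}=5q(0.23-q),\qquad P|_{p=1/5}=0.0034+(0.23-q)(4q+0.42).$$
Both are nonnegative. With \eqref{eq:H1} this gives $\Gamma\ge0$ for all $p\le1/5$, which settles $q\ge0.226$. For $3/14<q\le0.226$ we show $\Gamma>1.4\cdot10^{-5}$.
\begin{itemize}
\item If $p\ge q/2$, then $\Gamma\ge ptP/4$. For fixed $q$ the factors $p$, $t$ and $P$ are positive and concave in $p$, so their product is least at an endpoint. At $p=q/2$, the bound is at least $\frac14\cdot\frac3{28}\cdot\frac3{22}\cdot0.00452>1.6\cdot10^{-5}$. At $p=1/5$, it is at least $\frac1{12}(q-0.2)\big(0.0034+1.27(0.23-q)\big)$. This is concave in $q$ and exceeds $1.8\cdot10^{-5}$ at both $3/14$ and $0.226$.
\item If $p\le q/2$, then $p\ge q-t>0.004$ and $r>0.107$. Also $H(q/2,q)\ge0.00452/(1-q)>0.0057$. By \eqref{eq:H1}, $\Gamma\ge0.0267\,p\,(0.0057+q-2p)$. This is concave in $p$ and exceeds $1.6\cdot10^{-5}$ at both $0.004$ and $q/2$.
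\end{itemize}

\noindent\textbf{Case 3: $1/5<p\le1/4$.}
This case contains the extremal instance. Here $r\le0.126$. Write $p=1/\sqrt{20}+z$, so that $-0.0237\le z\le0.0264$. Choose
$$d=4\quad\text{if }r<\min(0.1,25z),\qquad d=5\quad\text{otherwise},$$
and apply Lemma~\ref{lem:ins} with $f=1/d$. In both cases $f\le\frac98p$. The smaller instance has total target $r/(1-2/d)\le0.21$, so Lemma~\ref{lem:cubic} applies to it. We obtain
$$X\le\frac{(1-dp)^2}d+\frac{2p^2r}{d-2}+2r^3 .$$
We have $D(q)=D(p)+D'(p)r+Kr^2$ and $Kr^2-2r^3\ge0.8r^2$. Therefore
$$D(q)-X\ge a_d+b_dr+0.8r^2,$$
where $a_d=D(p)-(1-dp)^2/d$ and $b_d=D'(p)-2p^2/(d-2)$. At $z=0$, both $D(p)$ and $(1-dp)^2/d$ equal $9/20-2p$ exactly, for $d=4$ and for $d=5$. Expanding in $z$, with rounded coefficients,
\begin{align*}
a_4&=0.25259z-2.90329z^2,&b_4&=-0.00856+1.74620z-z^2,\\
a_5&=-0.19462z-3.90329z^2,&b_5&=0.00811+1.89528z-\tfrac23z^2 .
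\end{align*}
\begin{itemize}
\item If $z\le0$, then $d=5$ and $D(q)-X\ge0.1|z|-2|z|r+0.8r^2\ge0.1|z|-1.25z^2\ge0$.
\item If $z>0$ and $d=5$, then $D(q)-X\ge-0.195z-4z^2+0.008r+0.8r^2$. This is nonnegative if $r\ge25z$. If $r\ge0.1$, it is at least $-0.008+0.0088>0$.
\item If $d=4$, then $D(q)-X\ge0.25z-3z^2-0.009r+0.8r^2$. This increases in $z$ on $[0,0.0264]$ and is nonnegative at $z=r/25$.
\end{itemize}

\noindent\textbf{Case 4: $p>1/4$.}
Here $r\le0.105$ and $\lambda\ge1/6$, so $rm^2+rt^2/4\le r^2\big(r+t/(4\lambda)\big)\le Kr^2$. Hence
$$D(q)-B\ge R(p)+t\big(\lambda D'(p)-2p^3\big).$$
The right side is affine in $t$, and it is nonnegative at $t=0$ by \eqref{eq:R}. At $t=3/14$ it equals
$$D(q_0)+K(p-q_0)\Big(\frac{p+3}7-q_0\Big)-\frac{19}{28}p^3\ \ge\ 0.28(p-0.205)-0.68p^3 .$$
The last expression is concave and is positive at $p=1/4$ and at $p=5/12$. This completes the induction.
\end{proof}

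\subsubsection*{B.3 The main proof}
\begin{proof}
For part (a), normalize $\Lambda=1$ and let $a=w_1$ be the largest weight. If $w_j\le(1+\delta)w_j'$ for all $j$, then $\Phi(w)\le(1+\delta)^2\Phi(w')$. So $\Phi$ is continuous on positive weights, and it is enough to treat a dense set of them. We use induction on $C$, the case $C=1$ being trivial.

\medskip\noindent\textbf{Step 1: The upper bound for $a\le0.63$.}
We may assume that $a$ is rational. Take a rational $\alpha\in(0,1)$, put $\beta=1-\alpha$, and let $U$ be uniform on $[0,1)$. Given a word on classes $2,\dots,C$, move its $i$th symbol to position $\lfloor i/\beta+U\rfloor$. Give the free positions to class $1$.

Position $k$ is free exactly when $\lfloor\alpha(k+1)+\beta U\rfloor>\lfloor\alpha k+\beta U\rfloor$. So the gaps of class $1$ lie in $\{\lfloor1/\alpha\rfloor,\lceil1/\alpha\rceil\}$, and $A_1=1/\alpha+\alpha v(1/\alpha)$. An old gap $T'$ of class $j\geq2$ becomes a gap with mean $T'/\beta$ and variance at most $\bar v=\max_{i\in\mathbb Z}v(i/\beta)$. With primes marking the old word, $EA_j\le A_j'/\beta+\beta f_j'\bar v$. Since $\sum_{j\ge2}w_j^2f_j'\le a^2$, the induction hypothesis gives
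\begin{equation}\label{eq:inter}
\Phi(w)\le a^2\Big(\frac1\alpha+\alpha v(1/\alpha)+\beta\bar v\Big)+\frac{K(1-a)^2}\beta .
\end{equation}
\begin{itemize}
\item For $a\le0.385$ take $\alpha=a$. The bound is at most $a+a^2/4+K(1-a)$. This is at most $K$, because $a/4<K-1$.
\item For $0.385\le a\le0.415$ take $\alpha=2/5$, so that $\bar v=2/9$. The bound is $\frac{41}{15}a^2+\frac53K(1-a)^2$. It is convex and below $1.0965$ at both endpoints.
\item For $0.415\le a\le0.63$ take $\alpha=1/2$, so that $\bar v=0$. The bound is $2a^2+2K(1-a)^2$. It is convex and below $1.0952$ at both endpoints.
\end{itemize}

\noindent\textbf{Step 2: The upper bound for $a>0.63$.}
Give class $j\ge2$ the target $\pi_j=w_j/(\sqrt2\,a)$. We may assume that these are rational. Their sum is $q=(1-a)/(\sqrt2\,a)<5/12$. Take the word of Lemma~\ref{lem:sharp} and give its blanks to class $1$.

Let $F=\sum_{j\ge2}f_j$. Per unit of time, class $1$ has $F$ gaps of length $2$ and $1-2F$ gaps of length $1$. So $A_1=1+2F$, and
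$$V=a^2(1+2F)+2a^2\sum_{j\ge2}\pi_j^2A_j=a^2(1+4q+2X).$$
By Lemma~\ref{lem:sharp} and \eqref{eq:D}, $V\le Ka^2(1+\sqrt2\,q)^2=K$. This proves (a).

\medskip\noindent\textbf{Step 3: The lower bounds.}
We drop the normalization. In any admissible order, the gaps $T_i$ with $i<k$ and $j_i=j$ sum to at least $k-Q_j^0$. Here $Q_j^0$ is the time of the first visit to $j$, which has finite mean. Summing the inequality $w_j^2T^2\ge2\Lambda w_jT-\Lambda^2$ over the first $k$ iterations gives $V\ge\Lambda^2$.

Now scale so that $w_1=\sqrt{10}$ and $w_2=1$. Every integer $T$ satisfies $(T-1)(T-2)\ge0$ and $(T-4)(T-5)\ge0$, that is,
$$10T^2\ge30T-20,\qquad T^2\ge9T-20 .$$
Apply the first inequality to the gaps of class $1$ and the second to those of class $2$. The two classes have at most $k$ visits in total before time $k$, so
$$\sum_{i<k}w_{j_i}^2T_i^2\ge30(k-Q_1^0)+9(k-Q_2^0)-20k .$$
Hence $V\ge19=K(w_1+w_2)^2$, which proves (b). For $C=2$, the order that repeats $1,1,1,2$ attains this value. For $C>2$, letting $w_3,\dots,w_C\to0$ shows that the supremum is again $K$.
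\end{proof}

\end{document}
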